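# The Computational Price of the Utility/Privacy Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who acts on private information also discloses it. Boursier and Perchet (2020) balance the two effects by subtracting from her expected utility $\lambda$ times the mutual information between her action and her type. They left open whether global optima can be computed efficiently. We settle this question in their basic case, a linear utility on a box. With utilities normalized to $[-1,1]$, and for every $\lambda>0$, the threshold of polynomial-time approximation is exactly
$$\alpha(\lambda)=\frac{1}{\pi\lambda^2\,(e^{1/\lambda}-1-1/\lambda)} .$$
A semidefinite relaxation achieves every smaller ratio, and every larger ratio is NP-hard. The algorithm rests on a new Grothendieck-type inequality for moment generating functions. We also determine how much privacy is lost through limited computation. If some policy reaches a given utility with $L$ nats of leakage, an efficient agent can come within $\varepsilon$ of this utility with $e^{(1+o(1))L/\varepsilon}$ nats as $L\to\infty$, and improving the exponent is NP-hard.

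## 1 Introduction

A bidder who adapts her bids to her valuations teaches the seller what these valuations are. The same tension appears whenever a decision is public and its motive is not. The *Privacy Regularized Policy* problem (PRP) of Boursier and Perchet (2020) puts a price $\lambda$ on the information revealed, and lets the agent decide how much of it is worth revealing.

To use this model, the agent has to solve it. Boursier and Perchet showed that $K+2$ actions suffice for $K$ types. They wrote the problem as a Sinkhorn loss minimization when the privacy cost is the Kullback-Leibler divergence, and as a difference-of-convex program when the utility is linear on a box. The resulting methods find local optima, and the computation of global optima is the open problem with which they conclude.

We study the case where both reformulations apply, which is the one on which they compare their methods. Without the privacy cost it is trivial, since the agent just plays the signs of her type. All the difficulty that we find is therefore due to privacy.

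**Private Mechanisms.** When the actions can be listed, the problem is convex and is solved by the algorithm of Blahut (1972) and Arimoto (1972). A box has exponentially many vertices, and we know of no earlier approximation guarantee or hardness result for it. The closest results concern other problems. Bruno and Vaccaro (2026) prove that the information bottleneck and the privacy funnel are NP-hard up to an inverse polynomial error. Ravi (2026) relates the design of locally private channels to matrix norms. For mutual information, he obtains upper and lower bounds on the approximation ratio that meet at $2/\pi$ in the limit of strong privacy. Our bounds meet at every level of privacy.

**Grothendieck Inequalities.** A convex quadratic form can be maximized over the cube within a factor $2/\pi$ (Rietz, 1974; Nesterov, 1998). Briët, Regev and Saket (2017) proved that doing better is NP-hard, using the smooth Label Cover problem (Khot, 2002; Guruswami et al., 2016). This constant is the limit of $\alpha(\lambda)$ as $\lambda\to\infty$, and we build on both arguments. For finite $\lambda$, the objective depends on all the moments of the utility. The rounding must then preserve means and control skewness, and the reduction must keep utilities in $[-1,1]$ with almost no slack.

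**Contributions and Organization of the paper.** Section 2 gives other readings of the problem and Section 3 defines it. Section 4 introduces a concave relaxation, states our inequality (Theorem 1) and derives an algorithm that works for every prior (Theorem 2). Section 5 shows that its ratio is optimal for every $\lambda$ (Theorem 3). Section 6 determines the exponential growth rate of the leakage needed by an efficient agent (Theorem 4). All proofs are in Appendix A.

## 2 Some Applications

### 2.1 Many binary decisions

An agent takes $d$ decisions at once, for instance whether to enter each of $d$ markets. Her type lists the gain attached to each decision, and these gains may be correlated in any way. If competitors observe her decisions, she faces (PRP). If instead she pays to learn her own type, the same program is the rational inattention problem (Sims, 2003; Matějka and McKay, 2015).

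### 2.2 Lossy compression

For $x\in\{-1,1\}^d$, the quantity $(\|y\|_1-x^\top y)/2$ is the Hamming distance between $x$ and the signs of $y$, with weights $|y_i|$. The problem is thus the Lagrangian form of a rate-distortion problem for a source given by a list of weighted words. Our ratios then measure the advantage over random guessing.

## 3 Model

### 3.1 General model

The type $Y$ is drawn from a prior $p_0=\sum_{k=1}^K p_0^k\delta_{y_k}$ on $\mathbb R^d$, given by rational numbers. A *policy* $\gamma$ draws an action $X\in[-1,1]^d$ given $Y$. Its *utility* and its *leakage* are
$$U(\gamma)=\mathbb E[X^\top Y],\qquad I(\gamma)=\mathbb E\,\mathrm{KL}(p_X,p_0),$$
where $p_x$ is the posterior given $X=x$. The leakage is the mutual information between $X$ and $Y$, in nats. The agent solves
$$V_\lambda^*=\max_\gamma\ U(\gamma)-\lambda I(\gamma). \tag{PRP}$$

We assume throughout that $\|y_k\|_1\le1$, so that utilities lie in $[-1,1]$. Any linear loss on a box takes this form after an affine change of variables and a rescaling of $\lambda$. Values are then measured relative to playing the center of the box, and $V^*_\lambda\ge0$. If the prior is *centered*, that is $\mathbb EY=0$, then $V^*_\lambda$ is also the gain over the best non-revealing policy.

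The parameter $\lambda$ is a fixed rational number, and we write
$$\beta=\frac1\lambda,\qquad \kappa=e^\beta-1-\beta,\qquad \alpha=\alpha(\lambda)=\frac{\beta^2}{\pi\kappa},\qquad c=\sqrt{2/\pi}.$$
For a distribution $\mu$ on the cube, an action $x$ and $t>0$, let
$$J(\mu)=\sum_kp_0^k\log\int e^{\beta x^\top y_k}\,d\mu(x),\qquad Z_t(x)=\sum_kp_0^k\,e^{t\,x^\top y_k}.$$
The *Gibbs policy* of $\mu$ plays, given $y_k$, the distribution proportional to $e^{\beta x^\top y_k}d\mu(x)$. The following facts are classical.

**Lemma 1.** *(i) The Gibbs policy of $\mu$ has value at least $\lambda J(\mu)$, and $V_\lambda^*=\lambda\max_\mu J(\mu)$.*

*(ii) Every policy satisfies $t\,U(\gamma)-I(\gamma)\le\mathbb E\log Z_t(X)$ for all $t>0$.*

### 3.2 Toy Example

A rough computation explains the formula for $\alpha$. Under a centered prior, a type $y$ contributes $\log\mathbb Ee^{\beta W}-\beta\,\mathbb EW$ to $J(\mu)$, where $W=x^\top y$ and $x\sim\mu$. Suppose that a small fraction $q$ of the actions fit this type perfectly ($W=1$) and that the others are irrelevant to it ($W=0$). Its contribution is about $\kappa q$.

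An efficient agent may be unable to find these actions. Semidefinite programming still lets her recover a fraction $2/\pi$ of the variance of $W$, but in the form of small fluctuations. These contribute about $\frac{\beta^2}{2}\cdot\frac{2q}{\pi}=\alpha\kappa q$. The next two sections show that nothing worse can happen, and that this loss cannot be avoided.

## 4 A concave relaxation

We replace $\mu$ by a candidate for its first two moments, taken in
$$\mathcal S=\{(m,\Sigma):\ \Sigma\succeq mm^\top,\ \Sigma_{ii}=1\text{ for all }i\}.$$
If $\|y\|_1\le1$, then $w=m^\top y$ and $s=y^\top\Sigma y$ satisfy $w^2\le s\le1$. On this domain, define the concave function
$$B(w,s)=1+\beta w+\kappa s-\frac{\beta^3}{6}\cdot\frac{(s-w)^2}{1-w},$$
where the fraction is $0$ at $w=1$. The relaxation is
$$\max_{(m,\Sigma)\in\mathcal S}\ \sum_kp_0^k\log B\big(m^\top y_k,\ y_k^\top\Sigma y_k\big). \tag{1}$$

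**Rounding.** Let $F(t)=\int_0^te^{-z^2/2}dz$. Given $(m,\Sigma)\in\mathcal S$, draw an action as follows.

1. Draw $G\sim\mathcal N(0,\Sigma-mm^\top)$.
2. If $|m_i|=1$, set $X_i=c\,m_i$. Otherwise, find $t_i\in\mathbb R$ and $r_i\in(0,1]$ such that
$$r_i\big(F(t_i),\,e^{-t_i^2/2}\big)=\Big(m_i,\sqrt{1-m_i^2}\Big),$$
and set $X_i=r_i\,\mathrm{sign}\big(t_i+G_i/\sqrt{1-m_i^2}\big)$.
3. Return $\widetilde X=SX$, where $S$ is an independent random sign with mean $\rho=\alpha/c<1$.

Shifted thresholds are a known way of preserving means (Raghavendra and Tan, 2012). Here they are tuned so that the mean and the Gaussian part of $X$ shrink by the same factor $c$.

**Theorem 1.** *(i) For every distribution $\mu$ on $[-1,1]^d$, there is $(m,\Sigma)\in\mathcal S$ such that*
$$\int e^{\beta x^\top y}d\mu(x)\le B(m^\top y,y^\top\Sigma y)\qquad\text{for all }\|y\|_1\le1 .$$
*(ii) For every $(m,\Sigma)\in\mathcal S$, the rounding is well defined and*
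$$\mathbb E\,e^{\beta\widetilde X^\top y}-1\ \ge\ \alpha\,\big(B(m^\top y,y^\top\Sigma y)-1\big)\qquad\text{for all }\|y\|_1\le1 .$$

Taking $m=0$ and $\beta\to0$ in (ii) gives Nesterov's theorem. Our algorithm solves (1), draws independent rounded actions, and returns the Gibbs policy of their empirical distribution.

**Theorem 2.** *For all fixed $\lambda,\delta>0$ and every prior, this algorithm runs in polynomial time and returns a policy with $O_\lambda(d/\delta)$ actions whose expected value is at least $(\alpha(\lambda)-\delta)V^*_\lambda$.*

## 5 The approximation threshold

**Theorem 3.** *For all $\lambda,\delta>0$, it is NP-hard to approximate $V^*_\lambda$ within a factor $\alpha(\lambda)+\delta$, even for centered priors.*

For example, $\alpha(1)\approx0.443$, $\alpha(1/2)\approx0.290$ and $\alpha(1/10)\approx0.0014$. The hardness extends to the Sinkhorn and difference-of-convex formulations, which are equivalent to (PRP).

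The reduction realizes the example of Section 3.2. An action is a family of functions on a discrete cube, and a type measures a Fourier coefficient of degree one. A coordinate function has one such coefficient equal to $1$. A bounded function with only small coefficients has total squared weight at most about $2/\pi$ on them.

Briët, Regev and Saket enforce consistency between labels by restricting to a global subspace, which gives no control on the $\ell_1$ norm of a type. We need this control, because inflating the norms amounts to changing $\lambda$. We instead average over neighbors and apply two local corrections. The first makes the averaging a contraction in $\ell_2$, and the second keeps every utility bounded by $1+o(1)$.

## 6 Leakage of efficient policies

An agent may prefer to keep her utility and pay for her limited computation in privacy. This price does not depend on $K$ or $d$, but it is exponential.

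**Theorem 4.** *Fix rationals $0<\varepsilon\le1/2$ and $L\ge2$, and let*
$$L_+=\frac{2L^2}{\varepsilon^4}\,e^{L/\varepsilon},\qquad L_-=\frac{\varepsilon^4}{50L^2}\,e^{L/\varepsilon}.$$
*(i) If some policy has utility at least $u$ and leakage at most $L$, then a policy with utility at least $u-\varepsilon$ and leakage at most $L_+$ can be computed and sampled in polynomial time.*

*(ii) If $L_-\ge L$, there is $u$ for which it is NP-hard to distinguish the following cases:*

- *some policy has utility at least $u$ and leakage at most $L$;*
- *every policy with utility at least $u-\varepsilon$ has leakage greater than $L_-$.*

The policy in (i) adds correlated Gaussian noise chosen by a semidefinite program. This idea comes from factorization norms in communication complexity and differential privacy (Linial and Shraibman, 2009; Edmonds, Nikolov and Ullman, 2020). Part (ii) is a reduction from a theorem of Chan (2016). It also shows that, for small $\lambda$, no additive guarantee is substantially better than that of ignoring the type.

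**Corollary 1.** *For every $\delta\in(0,1/2)$, there is $\lambda>0$ for which it is NP-hard to distinguish $V^*_\lambda\ge1-\delta$ from $V^*_\lambda\le\delta$.*

These lower bounds do not depend on how a policy is represented. In the negative instances, we bound $Z_t(x)$ for every action $x$. By Lemma 1(ii), a policy that beats the resulting bound by a constant plays, with constant probability, an action certifying that the instance is positive. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the bounds thus apply to any agent who samples her action in polynomial time.

## 7 Conclusion

For a linear utility on a box and the Kullback-Leibler cost, the utility/privacy trade-off can be approximated up to $\alpha(\lambda)$ and no further. Recovering almost all the utility requires, in the worst case, exponentially more leakage than the optimal policy. The thresholds for other $f$-divergences and other action sets remain to be determined.

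## A Proofs

### Proof of Lemma 1

For a distribution $\nu$ and a bounded function $g$, the Gibbs variational principle states that
$$\log\int e^g\,d\nu=\max_{\nu'}\ \int g\,d\nu'-\mathrm{KL}(\nu',\nu),$$
with the maximum at $d\nu'\propto e^gd\nu$. If $\mu_k$ is the law of $X$ given $y_k$, then
$$I(\gamma)=\min_\mu\sum_kp_0^k\,\mathrm{KL}(\mu_k,\mu). \tag{2}$$
Substituting (2) in (PRP) and maximizing first over the $\mu_k$ gives (i). For (ii), apply the principle with $\nu=p_0$, $\nu'=p_x$ and $g(y)=t\,x^\top y$, and average over $x$. ∎

### Proof of Theorem 1

**Part (i).** For $|t|\le1$, bounding $t^j$ by $t^2$ for $j\ge4$ in the exponential series gives
$$e^{\beta t}\le1+\beta t+\kappa t^2-\tfrac{\beta^3}{6}\,t^2(1-t).$$
Let $W\in[-1,1]$ have mean $w$ and second moment $s$. By Cauchy-Schwarz,
$$(w-s)^2=\big(\mathbb E[W(1-W)]\big)^2\le(1-w)\,\mathbb E[W^2(1-W)].$$
Hence
$$\mathbb Ee^{\beta W}\le B(w,s). \tag{3}$$
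Replace the coordinates of $x\sim\mu$ by conditionally independent signs with means $x_i$. By convexity, this does not decrease any $\int e^{\beta x^\top y}d\mu$. The first two moments of the new distribution belong to $\mathcal S$, and (3) gives the claim.

**Part (ii).** We use three lemmas, proved below.

**Lemma 2.** *The rounding is well defined, and $H=X-c(m+G)$ satisfies $\mathbb EH=0$ and $\mathbb E[HG^\top]=0$.*

**Lemma 3.** *Let $\Gamma\sim\mathcal N(a,b^2)$, and let $R$ be square integrable with $\mathbb ER=\mathbb E[\Gamma R]=0$. Let $0\le\rho<1$ and $\varphi=\cosh+\rho\sinh$. Then*
$$\mathbb E\varphi(\Gamma+R)\ge1+\rho a+\frac{a^2+b^2}{2}+\frac{\rho(a^3+3ab^2)}{6}-\frac{\rho^2b^4}{4\sqrt{1-\rho^2}} .$$

**Lemma 4.** *If $w^2\le s\le1$ and $v=s-w^2$, then*
$$c^2(w^3+3wv)-\tfrac34v^2\ge-\frac{(s-w)^2}{1-w}.$$

Let $w=m^\top y$, $s=y^\top\Sigma y$ and $v=s-w^2$. Averaging over $S$ gives $\mathbb Ee^{\beta\widetilde X^\top y}=\mathbb E\varphi(\beta X^\top y)$. By Lemma 2, we may apply Lemma 3 to $\Gamma=\beta c(m+G)^\top y$ and $R=\beta H^\top y$, with $a=\beta cw$ and $b^2=\beta^2c^2v$. Since $\rho c=\alpha$ and $\beta^2c^2/2=\alpha\kappa$, we get
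$$\mathbb Ee^{\beta\widetilde X^\top y}-1\ge\alpha\Big(\beta w+\kappa s+\frac{\beta^3}{6}\big[c^2(w^3+3wv)-\eta v^2\big]\Big),\qquad \eta=\frac{3c^3\rho\beta}{2\sqrt{1-\rho^2}} .$$

By Lemma 4, it remains to check that $\eta\le3/4$. Let $\omega=2\kappa/\beta^2\ge1+\beta/3+\beta^2/12$. Then $\rho=c/\omega$, so that $\eta=6\beta/\big(\pi^2\sqrt{\omega^2-c^2}\big)$. Moreover,
$$\omega^2-c^2\ge\frac{2\beta}{3}+\frac{5\beta^2}{18}+\frac{\beta^3}{18}\ge\Big(\frac5{18}+\frac2{\sqrt{27}}\Big)\beta^2\ge0.66\,\beta^2,$$
where the second step is the AM-GM inequality. Thus $\eta\le6/(\pi^2\sqrt{0.66})<0.749$. ∎

### Proof of Lemma 2

The map $t\mapsto e^{t^2/2}F(t)$ is an increasing bijection of $\mathbb R$. This determines $t_i$, and then $r_i=(F(t_i)^2+e^{-t_i^2})^{-1/2}$. The even function $F(t)^2+e^{-t^2}$ equals $1$ at $0$. Its derivative $2e^{-t^2/2}\big(F(t)-te^{-t^2/2}\big)$ is nonnegative for $t\ge0$. Hence $r_i\le1$.

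If $|m_i|=1$, then $G_i=H_i=0$. Otherwise $\xi=G_i/\sqrt{1-m_i^2}$ is a standard Gaussian, and
$$\mathbb E\,\mathrm{sign}(t+\xi)=cF(t),\qquad\mathbb E[\xi\,\mathrm{sign}(t+\xi)]=c\,e^{-t^2/2}.$$
So $\mathbb EH_i=\mathbb E[H_i\xi]=0$. Since $H_i$ is a function of $\xi$ and $\mathbb E[G_j\mid\xi]$ is a multiple of $\xi$, we have $\mathbb E[H_iG_j]=0$ for all $j$. ∎

### Proof of Lemma 3

Let $q=\sqrt{1-\rho^2}$, which is the minimum of $\varphi$. Define $P$ by $P(0)=1$, $P'(0)=\rho$ and $P''(t)=\max(1+\rho t,\,q)$. The convex function $\varphi$ lies above its tangent $1+\rho t$, so $\varphi''=\varphi\ge P''\ge1+\rho t$. Integrating twice from $0$ gives
$$\varphi(t)\ge P(t)\ge1+\rho t+t^2/2+\rho t^3/6\qquad\text{for all }t\in\mathbb R. \tag{4}$$

Let $\Delta$ be $P'(\Gamma)$ minus its $L^2$ projection on the affine functions of $\Gamma$. Since $P''\ge q$ and $R$ is orthogonal to these affine functions,
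$$\mathbb EP(\Gamma+R)\ge\mathbb EP(\Gamma)+\mathbb E[\Delta R]+\frac q2\,\mathbb ER^2\ge\mathbb EP(\Gamma)-\frac{\mathbb E\Delta^2}{2q}.$$
The function $g(z)=P'(a+bz)$ has a derivative that is $\rho b^2$-Lipschitz. If $g_j$ are its coefficients in the orthonormal Hermite basis, then
$$\mathbb E\Delta^2=\sum_{j\ge2}g_j^2\le\frac12\sum_jj(j-1)g_j^2=\frac12\,\mathbb E[(g'')^2]\le\frac{\rho^2b^4}{2}.$$
We conclude with (4) and $\mathbb E\Gamma^3=a^3+3ab^2$. ∎

### Proof of Lemma 4

If $w=1$, then $v=0$ and the claim is clear. Otherwise, using $s-w=v-w(1-w)$, the left side minus the right side equals
$$\Big(\frac1{1-w}-\frac34\Big)v^2-(2-3c^2)\,vw+w^2-(1-c^2)w^3,$$
where $0<2-3c^2<0.1$. If $w\ge0$, this is at least $v^2/4-0.1\,vw+c^2w^2\ge0$.

If $w<0$, the second and fourth terms are nonnegative. Since $1/(1-w)\ge1+w$ and $v\le1$, the other two add up to at least $v^2(1/4+w+w^2)=v^2(w+1/2)^2\ge0$. ∎

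### Proof of Theorem 2

Let $J^*=\max_\mu J(\mu)$. The function $z\mapsto\log\cosh\sqrt z$ is concave, so the uniform distribution on $\{-1,1\}^d$ gives
$$J^*\ge\mathbb E\sum_i\log\cosh(\beta Y_i)\ge(\log\cosh\beta)\,\mathbb E\|Y\|_2^2. \tag{5}$$
We may assume that $Y$ is not identically zero. Then $\log(1/J^*)$ is at most polynomial in the input size, and polynomially many bits of precision suffice in all the steps below.

Every pair with $w^2\le s\le1$ gives the moments of a variable with values $\pm\sqrt s$, so (3) implies $B\ge e^{-\beta}$. Also $|s-w|\le1-w$ on this domain, so $B$ is Lipschitz. Program (1) therefore maximizes a concave Lipschitz function over $\mathcal S$, which identifies with the correlation matrices of size $d+1$. Its value is at least $J^*$ by Theorem 1(i). The ellipsoid method finds in polynomial time a feasible point of value at least $(1-\delta/2)J^*$.

Let $\mu$ be the law of the rounding of this point. Theorem 1(ii) and the inequality $1+\alpha(B-1)\ge B^\alpha$ give $J(\mu)\ge\alpha(1-\delta/2)J^*$.

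Let $\hat\mu$ be the empirical distribution of $n$ samples from $\mu$. Let $z_k$ and $\hat z_k$ be the integrals of $e^{\beta x^\top y_k}$ under $\mu$ and $\hat\mu$. Both are at least $e^{-\beta}$, so
$$\log\hat z_k\ge\log z_k+\frac{\hat z_k-z_k}{z_k}-\frac{e^{2\beta}}2(\hat z_k-z_k)^2 .$$
As $|e^{\beta x^\top y_k}-1|\le\beta e^\beta\sqrt d\,\|y_k\|_2$, the variance of $\hat z_k$ is at most $\beta^2e^{2\beta}d\,\|y_k\|_2^2/n$. By (5), the choice $n=\lceil\beta^2e^{4\beta}d/(\delta\log\cosh\beta)\rceil$ gives
$$\mathbb EJ(\hat\mu)\ge J(\mu)-\delta J^*/2\ge(\alpha-\delta)J^*.$$
Lemma 1(i) completes the proof. ∎

### Proof of Theorem 3

A *game* on an alphabet $A$ is a distribution on the edges $e=(u,v)$ of a bipartite multigraph, with a map $\pi_e:A\to A$ for each edge. A labeling of the vertices by $A$ *satisfies* $e$ if $\pi_e$ maps the label of $v$ to the label of $u$. We write $e|u$ and $e|v$ for a random edge conditioned on an endpoint. The following lemma is proved below.

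**Lemma 5.** *For every $\zeta>0$, there is $D\ge2$ such that the following holds for all integers $T,N\ge1$. Consider games on $A=[D]^T\times[N]$ in which every fiber $\pi_e^{-1}(b)$ has at most $D$ elements, and*
$$\mathbb P_{e|v}\big(\pi_e(a)=\pi_e(a')\big)\le1/T\qquad\text{for all }v\text{ and all }a\ne a'. \tag{6}$$
*It is NP-hard to distinguish the following cases.*

- *Yes: there are $N$ labelings that satisfy all edges and give $N$ distinct labels to each vertex.*
- *No: every labeling satisfies a random edge with probability at most $\zeta$.*

Fix a large $N$, and set $\tau=1/N$ and $\zeta=\tau^4$. This fixes $D$. Constants in $O(\cdot)$ depend only on $\lambda$. The notation $o(1)$ refers to $T\to\infty$ with $\lambda,N,D$ fixed, and is uniform over games, vertices, labels and actions.

**Step 1: a local contraction.** Define $P_e$ on $\mathbb R^A$ by $(P_e\xi)(b)=\sum_{a\in\pi_e^{-1}(b)}\xi(a)$. Its operator norm is at most $\sqrt D$. Let
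$$M_v=\mathbb E_{e|v}[P_e^\top P_e],\qquad Q_v=2(\mathrm{Id}+M_v)^{-1}.$$
The matrix $Q_v$ is symmetric with norm at most $2$. Since $4z/(1+z)^2\le1$ for $z\ge0$, we have $Q_vM_vQ_v\preceq\mathrm{Id}$, that is,
$$\mathbb E_{e|v}\|P_eQ_v\xi\|_2^2\le\|\xi\|_2^2. \tag{7}$$

By (6), each column of $M_v-\mathrm{Id}$ has entries in $[0,1/T]$. Their sum is at most $D$, so the column has Euclidean norm at most $\sqrt{D/T}$. As $Q_v-\mathrm{Id}=-(\mathrm{Id}+M_v)^{-1}(M_v-\mathrm{Id})$, we obtain
$$\|(Q_v-\mathrm{Id})\xi\|_2\le\sqrt{D/T}\,\|\xi\|_1,\qquad\|P_e(Q_v-\mathrm{Id})\xi\|_\infty\le D\sqrt{D/T}\,\|\xi\|_2. \tag{8}$$
The second bound follows from the first, applied to the indicator of a fiber, and from the symmetry of $Q_v$.

**Step 2: the instance.** An action $x$ is a family of functions $f_v:\{-1,1\}^A\to[-1,1]$, one for each vertex $v$. Let $\hat f_v(C)=\mathbb E_z\big[f_v(z)\prod_{a\in C}z_a\big]$ for $C\subseteq A$, and define $\phi_v\in\mathbb R^A$ by $\phi_v(a)=\hat f_v(\{a\})$. By Parseval's identity, $\sum_C\hat f_v(C)^2\le1$. Set
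$$r_e(b)=\sum_{\substack{C\subseteq\pi_e^{-1}(b)\\|C|\ge3\text{ odd}}}\hat f_v(C),\qquad W_u=\mathbb E_{e|u}\big[P_eQ_v\phi_v+r_e\big]\in\mathbb R^A.$$
By Cauchy-Schwarz, $\|r_e\|_2^2$ is at most $2^D$ times the sum of $\hat f_v(C)^2$ over the sets with $|C|\ge3$ on which $\pi_e$ is constant. With (6), this gives
$$\|r_e\|_2^2\le2^D,\qquad\mathbb E_e\|r_e\|_2^2\le2^D/T. \tag{9}$$

The number $(P_e\phi_v+r_e)(b)$ is the sum of $\hat f_v(C)$ over all odd subsets of $\pi_e^{-1}(b)$. It therefore equals
$$\tfrac12\,\mathbb E\big[f_v(z)\mid z=1\text{ on }\pi_e^{-1}(b)\big]-\tfrac12\,\mathbb E\big[f_v(z)\mid z=-1\text{ on }\pi_e^{-1}(b)\big]\ \in[-1,1].$$
By (8), $\|W_u\|_\infty\le1+o(1)$. Moreover $\|W_u\|_2\le2\sqrt D+2^{D/2}$ and $|A|\ge2^T$, so the average $\overline W_u$ of the entries of $W_u$ is $o(1)$.

The vector $W_u$ is linear in $x$. For each $u$ and each $b\in A$, define a type $y_{u,b}$ by
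$$x^\top y_{u,b}=(1-\tau)\big(W_u(b)-\overline W_u\big).$$
The prior draws $u$ as the endpoint of a random edge and $b$ uniformly. It is centered. For large $T$, we have $|x^\top y_{u,b}|\le1$ on the whole cube, that is, $\|y_{u,b}\|_1\le1$. The instance is rational, and it is built in polynomial time because $|A|$ is a constant.

**Step 3: the Yes case.** For each of the $N$ labelings, consider the action $f_v(z)=z_a$, where $a$ is the label of $v$. Then $r_e=0$, and $P_e\phi_v$ is the indicator of the label of $u$. By (8),
$$x^\top y_{u,b}=(1-\tau)\,\mathbb 1\{b\text{ is the label of }u\}+o(1).$$

Let $\mu$ be uniform on these $N$ actions. As the prior is centered, $J(\mu)$ is the prior average of
$$\log\int e^{\beta x^\top y_{u,b}}d\mu-\beta\int x^\top y_{u,b}\,d\mu .$$
This quantity is nonnegative by Jensen's inequality. For each $u$, we keep only the $N$ labels that it receives. With $\beta'=(1-\tau)\beta$, this gives
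$$|A|\,\beta V_\lambda^*\ge|A|\,J(\mu)\ge N\log\Big(1+\frac{e^{\beta'}-1}{N}\Big)-\beta'-o(1)\ge\kappa-O(\tau)-o(1). \tag{10}$$

**Step 4: the No case.** Fix any action. Write $\phi_v=\xi_v+\sigma_v$, where $\xi_v$ keeps the entries larger than $\tau$ in absolute value. Then $\|\xi_v\|_1\le1/\tau$ and $\|\sigma_v\|_\infty\le\tau$. Let
$$h_e=P_eQ_v\sigma_v,\qquad H_u=\mathbb E_{e|u}h_e,\qquad\Xi_u=\mathbb E_{e|u}P_e\xi_v .$$

*Large entries.* Label the vertices independently, giving $a$ to $v$ with probability at least $\tau|\xi_v(a)|$, and $b$ to $u$ with probability at least $\tau|\Xi_u(b)|$. This is possible since also $\|\Xi_u\|_1\le1/\tau$. A random edge is satisfied with probability at least
$$\tau^2\,\mathbb E_e\langle P_e\xi_v,\Xi_u\rangle=\tau^2\,\mathbb E_u\|\Xi_u\|_2^2 .$$
Hence $\mathbb E_u\|\Xi_u\|_2^2\le\zeta/\tau^2=\tau^2$. Now
$$W_u-H_u=\Xi_u+\mathbb E_{e|u}\big[P_e(Q_v-\mathrm{Id})\xi_v+r_e\big],$$
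so (8) and (9) give
$$\mathbb E_u\|W_u-H_u\|_2^2\le\tau^2+o(1). \tag{11}$$

*Small entries, second moment.* By the Berry-Esseen theorem (O'Donnell, 2014, Theorem 5.16), there is a universal $C_0$ such that $\mathbb E_z|\sigma^\top z|\le c\|\sigma\|_2+C_0\|\sigma\|_\infty$ for every vector $\sigma$ and uniform signs $z$. Therefore
$$\|\sigma_v\|_2^2=\mathbb E_z[f_v(z)\,\sigma_v^\top z]\le c\|\sigma_v\|_2+C_0\tau,$$
and $\|\sigma_v\|_2\le c+O(\tau)$. By convexity and (7), $\mathbb E_u\|H_u\|_2^2\le c^2+O(\tau)$. With (11), we obtain
$$\mathbb E_u\|W_u\|_2^2\le c^2+O(\tau)+o(1). \tag{12}$$

*Small entries, third moment.* Define $\omega_e\ge0$ by
$$\omega_e^4=\sum_{a\ne a':\ \pi_e(a)=\pi_e(a')}\sigma_v(a)^2\sigma_v(a')^2 .$$
By (6), $\mathbb E_e\omega_e^4\le1/T$, so $\mathbb E_e\omega_e=o(1)$. In each fiber, all the entries of $\sigma_v$ except possibly one are at most $\omega_e$ in absolute value. With (8), this gives $\|h_e\|_\infty\le\tau+D\omega_e+o(1)$. Since $\|h_e\|_2^2\le4D$, and $\mathbb E_e\|h_e\|_2^2\le1$ by (7),
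$$\mathbb E_u\|H_u\|_3^3\le\mathbb E_e\big[\|h_e\|_\infty\|h_e\|_2^2\big]\le\tau+o(1).$$
Real numbers with $|W|\le2$ satisfy $|W|^3\le8|H|^3+8|W-H|^2$. By (11), it follows that
$$\mathbb E_u\|W_u\|_3^3\le O(\tau)+o(1). \tag{13}$$

*Conclusion.* Subtracting $\overline W_u$ does not increase the $\ell_2$ norm and at most doubles the $\ell_3$ norm. For $|t|\le\beta$, we have $e^t\le1+t+t^2/2+e^\beta|t|^3/6$. Since the prior is centered, (12) and (13) give, for every action,
$$|A|\,\big(Z_\beta(x)-1\big)\le\frac{\beta^2c^2}2+O(\tau)+o(1)=\alpha\kappa+O(\tau)+o(1).$$
By Lemma 1(ii), the same bound holds for $|A|\,\beta V_\lambda^*$. We compare it with (10), choosing first $N$ and then $T$ large enough. The ratio between the two bounds is then below $\alpha+\delta$. ∎

### Proof of Lemma 5

By the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), there is $D=D(\zeta)$ for which it is NP-hard to distinguish satisfiable games on $[D]$ from games where every labeling satisfies at most a fraction $\zeta$ of the edges. We smooth such a game in the manner of Khot (2002), and append a free coordinate to the labels as in Khot (2001).

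Draw $T$ independent edges $e_i=(u_i,v_i)$ and a uniform $j\in[T]$. The new edge joins $u=(j,u_j,(v_i)_{i\ne j})$ to $v=(v_1,\dots,v_T)$. Its map applies $\pi_{e_j}$ to coordinate $j$ of a label in $[D]^T\times[N]$, and leaves the other coordinates unchanged.

Fibers have at most $D$ elements. Two distinct labels collide only if they differ in coordinate $j$ alone. Since $j$ is independent of $v$, (6) holds.

A satisfying labeling of the original game yields $N$ satisfying labelings, one for each common value of the last coordinate. Conversely, take any labeling of the new game and condition on $j$ and $(e_i)_{i\ne j}$. The $j$-th coordinates of the labels define a labeling of the original game, which satisfies $e_j$ whenever the new edge is satisfied. The bound $\zeta$ is thus preserved. ∎

### Proof of Theorem 4

**Part (i).** Let $\ell=1+L/\varepsilon$ and consider the semidefinite program
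$$\max\ \sum_kp_0^k\,m_k^\top y_k\quad\text{such that}\quad m_k\in[-1,1]^d,\quad m_km_k^\top\preceq e^\ell\,\Sigma,\quad\Sigma_{ii}\le1 .$$
We first show that its value is at least $u-L/\ell$. Take a policy with utility at least $u$ and leakage at most $L$. Let $\mu$ be the law of its action, and $h_k$ the density with respect to $\mu$ of the law of the action given $y_k$. Set
$$\tilde h_k=\min(h_k,e^\ell),\qquad m_k=\int x\,\tilde h_k\,d\mu,\qquad\Sigma=\int xx^\top d\mu .$$
Since $\int\tilde h_k\,d\mu\le1$ and $\int\tilde h_k^2\,d\mu\le e^\ell$, this point is feasible by Cauchy-Schwarz.

The function $z\log z-z+1$ is nonnegative and has slope at least $\ell$ beyond $e^\ell$, so it is at least $\ell(z-e^\ell)_+$. The truncation therefore loses at most $\sum_kp_0^k\int(h_k-e^\ell)_+d\mu\le L/\ell$ in utility, as claimed.

Now take an optimal solution of the program. Given $y_k$, play the projection on the cube of $m_k+\sigma G$, where $G\sim\mathcal N(0,\Sigma)$ and
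$$c\,\sigma=\varepsilon-\frac L\ell=\frac{\varepsilon^2}{L+\varepsilon}.$$
Each coordinate differs from that of $m_k$ by at most $\sigma\,\mathbb E|G_i|\le c\sigma$ in expectation. The utility is thus at least $u-\varepsilon$.

The constraint implies that $m_k$ is in the range of $\Sigma$ and that $m_k^\top\Sigma^\dagger m_k\le e^\ell$, where $\Sigma^\dagger$ is the pseudo-inverse. By data processing and (2), the leakage is at most
$$\max_k\mathrm{KL}\big(\mathcal N(m_k,\sigma^2\Sigma),\,\mathcal N(0,\sigma^2\Sigma)\big)\le\frac{e^\ell}{2\sigma^2}=\frac e\pi\cdot\frac{(L+\varepsilon)^2}{\varepsilon^4}\,e^{L/\varepsilon}\le0.7\,L_+ .$$
This slack allows a slightly smaller $\sigma$, which absorbs the numerical error in solving the program.

**Part (ii).** Let $n=2^r-1\ge3$, and let $\mathcal C\subset\{-1,1\}^n$ be the Hadamard code. Its words are the vectors $(\prod_{i\in E}a_i)_{\emptyset\ne E\subseteq[r]}$ for $a\in\{-1,1\}^r$. It is a group of order $n+1$ whose elements sum to zero.

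Consider $\pm1$ variables split into $n$ parts, with a distribution on constraints. A constraint specifies a variable $i_j$ and a sign $b_j$ for each part $j$. It is satisfied by $x$ if $(b_jx_{i_j})_j\in\mathcal C$. We use the main theorem of Chan (2016), which holds for such $n$-partite instances:

> For every $\eta>0$, it is NP-hard to distinguish the case where some assignment satisfies a random constraint with probability at least $1-\eta$ (Yes) from the case where every assignment does so with probability at most $(n+1)2^{-n}+\eta$ (No).

Let $q_0$ be the law of $y=\frac1n\sum_jz_jb_j\mathbf e_{i_j}$, for a random constraint and a uniform $z\in\mathcal C$, where the $\mathbf e_i$ are the basis vectors. For $z\in\{-1,1\}^n$, let $x^z$ be $x$ with each part $j$ multiplied by $z_j$.

In the Yes case, let $x$ be the good assignment, and let each type play the best of the $n+1$ actions $x^z$, $z\in\mathcal C$. Its utility is $1$ if its constraint is satisfied by $x$, because $\mathcal C$ is a group. Its utility is always nonnegative, because these actions sum to zero. Under $q_0$, we thus have
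$$U\ge1-\eta,\qquad I\le\log(n+1). \tag{14}$$

In the No case, fix a vertex $x$ of the cube and $\omega\in\{-1,1\}^n$. The probability that $(z_jb_jx_{i_j})_j=\omega$ equals the probability that $x^\omega$ satisfies the constraint, divided by $n+1$. It is at most $2^{-n}+\eta$. Hence, for all $t>0$,
$$Z_t(x)\le(1+2^n\eta)\cosh(t/n)^n\le\exp\Big(2^n\eta+\frac{t^2}{2n}\Big). \tag{15}$$
By convexity, (15) holds on the whole cube. Since its right side is at least $1$, it also holds for any mixture of $q_0$ and $\delta_0$. For such priors, Lemma 1(ii) with $t=nU$ shows that every policy with $U>0$ satisfies
$$I\ge nU^2/2-2^n\eta. \tag{16}$$

Let $\Delta=\varepsilon^2/L$ and $\theta=\varepsilon+\Delta\le5/8$. Take
$$p_0=\theta q_0+(1-\theta)\delta_0,\qquad u=\varepsilon+\Delta/2,$$
and let $n+1$ be the largest power of two not exceeding $e^{L/\theta}$. Then $n+1\ge16$ and $L/\theta\ge L/\varepsilon-1$, so
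$$n\ge\tfrac{15}{32}\,e^{L/\varepsilon-1}\ge e^{L/\varepsilon}/6 .$$

In the Yes case, extend the policy of (14) by letting the type $0$ play uniformly among the $n+1$ actions. By (2), the leakage is at most $\theta\log(n+1)\le L$. The utility is at least $\theta(1-\eta)\ge u$ for $\eta\le\Delta/2$.

In the No case, (16) shows that a utility of at least $u-\varepsilon=\Delta/2$ requires a leakage of at least $\Delta^2e^{L/\varepsilon}/48-2^n\eta$. This exceeds $L_-=\Delta^2e^{L/\varepsilon}/50$ when $\eta$ is small enough. ∎

### Proof of Corollary 1

Use the prior $q_0$. In the Yes case, (14) gives $V^*_\lambda\ge1-\eta-\lambda\log(n+1)$. In the No case, (15) and Lemma 1(ii) give $V^*_\lambda\le1/(2n\lambda)+\lambda2^n\eta$. Take $\lambda=1/\lceil\sqrt n\rceil$, with $n$ large and then $\eta$ small. ∎
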